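# A Simpler Proof of the Planning Loss Bound for Reduced Horizons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a Markov decision process whose model is estimated from data, Jiang, Kulesza, Singh, and Lewis bounded the loss from planning with a reduced discount factor. Their proof establishes uniform convergence over a class of policies. In this paper we give a proof that uses no policy class. Two applications of the monotonicity of the Bellman operator show that the value function computed by the planner obeys Hoeffding's inequality as if it were independent of the data. Subtracting Bellman equations then gives both terms of the bound. The result has the original constants, lacks the policy-counting factor, and allows estimated rewards, so it also implies the Rademacher bound of the same authors. Separately, we describe their policy class by a single inequality.

**Categories and Subject Descriptors**

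I.2.8 [**Problem Solving, Control Methods, and Search**]: Dynamic programming

**Keywords**

Reinforcement learning; certainty equivalence; discount factor; leave-one-out analysis

## 1. INTRODUCTION

An agent that plans in an estimated model uses its data twice. The data determine a value function, and they also determine the backups that this value function must satisfy. Hoeffding's inequality controls the backup error of any vector fixed in advance, but the planner's vector is not fixed in advance. This dependence is the one real obstacle to bounding the loss of the resulting policy.

Jiang, Kulesza, Singh, and Lewis [1] get around the obstacle by controlling every policy that the planner could return. Their main result, the planning loss bound [1, Theorem 2], therefore pays for the number of such policies. A companion result [1, Theorem 3] allows estimated rewards and pays a Rademacher complexity instead. Later analyses obtain better rates through families of absorbing MDPs [2, 3, 4].

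In this paper, we remove the obstacle by changing one entry of the estimated model. At one state-action pair, we restore the true transition distribution and use the true reward plus $\varepsilon$. The optimal value function of the changed model does not depend on the samples at that pair. Yet its backup error there exceeds $\varepsilon$ whenever the planner's does, so Hoeffding's inequality passes from one to the other with no loss. The use of monotonicity to reduce such a problem to two vectors per pair is due to Zurek and Chen [4]. Our contribution is a direct construction of the vectors with a two-line verification, and the resulting short proof of both bounds in [1].

Section 2 fixes notation and states the two standard facts we use. Section 3 treats the policy class and is independent of the rest. Section 4 states the main theorem, which is proved in Appendix A. Section 5 deduces the Rademacher bound, and Section 6 discusses earlier proofs.

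## 2. PRELIMINARIES: PLANNING FROM SAMPLES

Let $M=\langle S,A,T,R,\gamma_{\rm eval}\rangle$ be a finite MDP with rewards in $[0,R_{\max}]$. Fix a guidance discount factor $\gamma$ with $0\le\gamma\le\gamma_{\rm eval}<1$, and put $V_{\max}=R_{\max}/(1-\gamma)$. A policy $\pi:S\to A$ has reward vector $R^\pi$, transition matrix $T^\pi$, and value function $V^\pi_{M,\gamma}$. We write $\pi^*_{M,\gamma}$ for an optimal policy. Inequalities between vectors are entrywise, and a scalar added to a vector is added to every entry.

**Certainty-equivalence control.** The data come from the usual generative model. For each pair $(s,a)$ we have a sample $D_{s,a}$ of $n$ draws $(r,s')$, where $r\in[0,R_{\max}]$ has mean $R(s,a)$ and $s'\sim T(s,a,\cdot)$. All draws are independent. The model $\widehat M$ has the empirical mean rewards $\widehat R$ and the empirical transition frequencies $\widehat T$. Known rewards are the special case $r=R(s,a)$. The planner returns any optimal policy $\widehat\pi=\pi^*_{\widehat M,\gamma}$. Its value in $\widehat M$ under $\gamma$ is denoted $\widehat V$, so $0\le\widehat V\le V_{\max}$.

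**Evaluation.** We abbreviate $V^\pi=V^\pi_{M,\gamma_{\rm eval}}$ and $\pi^*=\pi^*_{M,\gamma_{\rm eval}}$. The planning loss is $\|V^{\pi^*}-V^{\widehat\pi}\|_\infty$.

**Monotonicity.** The *backup* of a vector $V$ at $(s,a)$ is $R(s,a)+\gamma\langle T(s,a,\cdot),V\rangle$. The Bellman operator $F$ takes the largest backup at each state. In any finite MDP with real rewards, $F$ preserves order, and $F^kV$ converges to the unique fixed point of $F$, the optimal value function $V_{\rm opt}$ [5]. Iterating $F$ therefore gives

$$FV\le V\ \Rightarrow\ V_{\rm opt}\le V,\qquad\quad FV\ge V\ \Rightarrow\ V_{\rm opt}\ge V. \tag{1}$$

**Concentration.** The *backup error* of $V$ is its estimated backup minus its true backup:

$$e_{s,a}(V)=\frac1n\sum_{(r,s')\in D_{s,a}}\big(r+\gamma V(s')\big)-\Big(R(s,a)+\gamma\langle T(s,a,\cdot),V\rangle\Big).$$

If $V\in[0,V_{\max}]^S$ is fixed, the summands are independent, lie in $[0,V_{\max}]$, and have the true backup as their mean. Hoeffding's inequality [6] then gives, for $\varepsilon>0$ and either sign,

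$$\mathbb P\{\pm e_{s,a}(V)>\varepsilon\}\le\exp(-2n\varepsilon^2/V_{\max}^2). \tag{2}$$

## 3. PLANNING HORIZON & THE POLICY CLASS

The bound in [1] involves the set $\Pi_{R,\gamma}$ of policies that are optimal in $\langle S,A,T',R,\gamma\rangle$ for at least one transition function $T'$. To recover that bound we need only $|\Pi_{R,\gamma}|\ge1$, so a reader interested in the main theorem can skip to Section 4. Here we show that the three properties in [1, Theorem 1] follow from one formula.

**Theorem 1.** *Let $\rho(s)=\max_aR(s,a)$, $\ell=\min_s\rho(s)$, and $h(\pi)=\max_sR^\pi(s)$. Then $\pi\in\Pi_{R,\gamma}$ if and only if*

$$\max_s\big(\rho(s)-R^\pi(s)\big)\le\frac{\gamma}{1-\gamma}\big(h(\pi)-\ell\big). \tag{3}$$

*Consequently:*

1. *$|\Pi_{R,0}|=1$ if every state has a unique action of largest reward.*
2. *$\Pi_{R,\gamma}\subseteq\Pi_{R,\gamma'}$ whenever $\gamma\le\gamma'<1$.*
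3. *If $\rho$ is not constant, then $|\Pi_{R,\gamma}|\ge|A|^{|S|-1}$ for all $\gamma$ close enough to one.*

Claim 3 has exponent $|S|-2$ in [1]. It shows that the factor removed in Section 4 can be exponentially large.

PROOF. Put $v_-=\ell/(1-\gamma)$ and $v_+=h(\pi)/(1-\gamma)$. Equation 3 says that every interval

$$I_s=[\,\rho(s)+\gamma v_-,\ R^\pi(s)+\gamma v_+\,]$$

is nonempty. Suppose $\pi$ is optimal for some $T'$, with value $V$. A myopic policy earns at least $\ell$ per step and $\pi$ earns at most $h(\pi)$, so $v_-\le V\le v_+$. The Bellman equations then place $V(s)$ in $I_s$.

Conversely, suppose the intervals are nonempty. All lie within $[v_-,v_+]$, one has left endpoint $v_-$, and one has right endpoint $v_+$. If these two belong to the same state, then $h(\pi)\le\ell$ and so $v_-=v_+$. In either case we can choose $V(s)\in I_s$ so that $V$ attains both $v_-$ and $v_+$.

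Send every action $a\ne\pi(s)$ to a state of value $v_-$, which makes its backup at most $V(s)$. Since $V(s)-R^\pi(s)\in[\gamma v_-,\gamma v_+]$, we can send $\pi(s)$ to a mixture of the two extreme states that makes its backup exactly $V(s)$. Then $V$ solves the Bellman optimality equation and $\pi$ is optimal.

For claim 1, at $\gamma=0$ Equation 3 reads $R^\pi=\rho$. For claim 2, every $\pi\in\Pi_{R,\gamma}$ has $h(\pi)\ge\ell$, so the right-hand side is nondecreasing in $\gamma$. For claim 3, fix a pair $(s^*,a^*)$ of largest reward. Each of the $|A|^{|S|-1}$ policies with $\pi(s^*)=a^*$ has $h(\pi)>\ell$, so its right-hand side tends to infinity as $\gamma\to1$. □

## 4. PLANNING LOSS BOUND

We now state the main theorem.

**Theorem 2.** *Let $\widehat M$ be estimated from $n$ samples per state-action pair, with rewards either known or estimated, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every certainty-equivalence policy $\widehat\pi$ satisfies*

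$$\|V^{\pi^*}-V^{\widehat\pi}\|_\infty\le\frac{\gamma_{\rm eval}-\gamma}{(1-\gamma_{\rm eval})(1-\gamma)}R_{\max}+\frac{2R_{\max}}{(1-\gamma)^2}\sqrt{\frac1{2n}\log\frac{2|S||A|}{\delta}}. \tag{4}$$

Theorem 2 of [1] is this statement for known rewards, with $2|S||A||\Pi_{R,\gamma}|$ in place of $2|S||A|$. It follows because $|\Pi_{R,\gamma}|\ge1$.

Appendix A contains the whole proof, which rests on Equations 1 and 2. The proof in [1] has four lemmas:

- a comparison of values under the two discount factors;
- a reduction of loss to uniform value error over $\Pi_{R,\gamma}$, through the intermediate policy $\pi^*_{M,\gamma}$;
- a simulation lemma for $Q$-functions;
- a concentration bound over all states, actions, and policies in the class.

Our proof has one lemma, which says that Equation 2 remains true for the random vector $\widehat V$. We can then compare both $V^{\pi^*}$ and $V^{\widehat\pi}$ directly with $\widehat V$, using the true transitions. The policy class, the intermediate policy, and the evaluation of other policies in $\widehat M$ all disappear. The change of discount factor becomes one bounded term in a Bellman equation.

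The lemma uses the independence of draws at different pairs. This is part of the generative model, but the argument in [1] does not need it. Appendix B records how the original bound is recovered if it is dropped.

## 5. RADEMACHER COMPLEXITY BOUND

For estimated rewards, [1] gives a second proof that relies on the Rademacher generalization theorem. Theorem 2 makes that proof unnecessary.

Let $\mathcal F$ consist of the functions $(r,s')\mapsto r+\gamma V^\pi_{M,\gamma}(s')$, one for each policy. Let $\widehat{\mathfrak R}_{s,a}=\mathbb E_\sigma\max_{f\in\mathcal F}\frac1n\sum_i\sigma_if(r_i,s_i')$, where the sum runs over $D_{s,a}$ and the $\sigma_i$ are independent uniform signs.

**Theorem 3** ([1, Theorem 3]). *With probability at least $1-\delta$, the planning loss is at most*

$$\frac{\gamma_{\rm eval}-\gamma}{(1-\gamma_{\rm eval})(1-\gamma)}R_{\max}+\frac2{1-\gamma}\left(2\max_{s,a}\widehat{\mathfrak R}_{s,a}+\frac{3R_{\max}}{1-\gamma}\sqrt{\frac1{2n}\log\frac{4|S||A|}\delta}\right).$$

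PROOF. The signed sum has mean zero for each single $f$, so $\widehat{\mathfrak R}_{s,a}\ge0$. The expression above is therefore at least the right-hand side of Equation 4. □

## 6. RELATED WORK

The problem and the form of the bound come from [1]. The loss caused by lowering the discount factor was bounded earlier by Petrik and Scherrer [7], and passing from Bellman residuals to values is classical [5]. A well-known short argument avoids the policy class by applying Hoeffding's inequality only to the true optimal value function [8]. That argument controls the estimated values, but converting it to a guarantee for the greedy policy costs another factor of $1/(1-\gamma)$ [9], so it does not give the bound in [1].

Leave-one-out analysis of certainty equivalence originates with Agarwal, Kakade, and Yang [2], who make a state absorbing and take a union bound over a grid of its possible values. Li et al. [3] use a version for state-action pairs. The closest work is that of Zurek and Chen [4], who replace the grid by two endpoints, using the monotonicity of a scalar Bellman residual associated with the absorbing MDPs. Our Lemma 1 should be viewed as a form of their bracketing principle. It differs in obtaining the two vectors as optimal values of explicit MDPs, so there is no absorbing family or scalar residual to analyze. The older statistical idea of bounding a monotone estimator by testing its equation at a fixed point appears in Huber [10].

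For known rewards in $[0,1]$ and $\gamma=\gamma_{\rm eval}$, the loss bound in [4] is $37\sqrt{\log(16|S||A|/\delta)/((1-\gamma)^3n)}$. It was thus already known that the counting factor can be removed up to constants, and with a better dependence on the horizon than ours. We claim no new rate. That bound requires a variance analysis, and it exceeds Equation 4 whenever $1/(1-\gamma)\le684$.

## 7. CONCLUSION

We derived both planning loss bounds of [1] from Bellman monotonicity and Hoeffding's inequality, without their complexity terms. The resulting bound still trades the bias of a short horizon against the estimation error of a long one. The factor $(1-\gamma)^{-2}$ is enough to produce this tradeoff, and no measure of policy complexity is needed to prove it.

## APPENDIX

## A. PROOF OF THEOREM 2

We first extend Equation 2 to $\widehat V$.

**Lemma 1.** *For every pair $(s,a)$, every $\varepsilon>0$, and either sign,*

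$$\mathbb P\{\pm e_{s,a}(\widehat V)>\varepsilon\}\le\exp(-2n\varepsilon^2/V_{\max}^2).$$

PROOF. Write $e=e_{s,a}$. Let $M'$ be $\widehat M$ with the pair $(s,a)$ given transition distribution $T(s,a,\cdot)$ and reward $R(s,a)+\varepsilon$. Its optimal value function $W$ under $\gamma$ is nonnegative and does not depend on $D_{s,a}$.

Let $\widehat F$ and $F'$ be the Bellman operators of $\widehat M$ and $M'$, so that $\widehat F\widehat V=\widehat V$ and $F'W=W$. The two models give the same backups of any $V$ except at $(s,a)$, where the backup in $\widehat M$ minus the backup in $M'$ is $e(V)-\varepsilon$. By Equation 1,

$$\begin{aligned}
e(\widehat V)>\varepsilon\ &\Rightarrow\ F'\widehat V\le\widehat V\ \Rightarrow\ W\le\widehat V,\\
e(W)\le\varepsilon\ &\Rightarrow\ \widehat FW\le W\ \Rightarrow\ \widehat V\le W.
\end{aligned} \tag{5}$$

The two premises cannot both hold, since they would give $W=\widehat V$ with $e(W)\ne e(\widehat V)$. Hence $e(\widehat V)>\varepsilon$ implies

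$$e(W)>\varepsilon\quad\text{and}\quad 0\le W\le V_{\max}.$$

Conditioning on the samples at all other pairs fixes $W$, so Equation 2 bounds the probability of this event.

For the other sign, use the reward $R(s,a)-\varepsilon$. Equation 5 holds with $-\varepsilon$ in place of $\varepsilon$ and every inequality reversed. Now $W\le V_{\max}$ always, and $e(\widehat V)<-\varepsilon$ implies $W\ge\widehat V\ge0$ and $e(W)<-\varepsilon$. Equation 2 applies as before. □

**Proof of Theorem 2.** Put

$$\varepsilon=V_{\max}\sqrt{\frac1{2n}\log\frac{2|S||A|}\delta},\qquad b=\frac{\gamma_{\rm eval}-\gamma}{1-\gamma_{\rm eval}}R_{\max}.$$

By Lemma 1 and a union bound, with probability at least $1-\delta$ all true backups of $\widehat V$ are within $\varepsilon$ of the estimated ones. The estimated backups at $s$ are at most $\widehat V(s)$, with equality at $\widehat\pi(s)$. Thus

$$R^{\pi^*}+\gamma T^{\pi^*}\widehat V-\varepsilon\ \le\ \widehat V\ \le\ R^{\widehat\pi}+\gamma T^{\widehat\pi}\widehat V+\varepsilon.$$

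Every policy satisfies $V^\pi=R^\pi+\gamma T^\pi V^\pi+(\gamma_{\rm eval}-\gamma)T^\pi V^\pi$, and the entries of the last term lie in $[0,b]$. Subtracting gives

$$\begin{aligned}
V^{\pi^*}-\widehat V&\le b+\varepsilon+\gamma T^{\pi^*}(V^{\pi^*}-\widehat V),\\
\widehat V-V^{\widehat\pi}&\le\varepsilon+\gamma T^{\widehat\pi}(\widehat V-V^{\widehat\pi}).
\end{aligned}$$

Taking the largest entry in each line yields $V^{\pi^*}-\widehat V\le(b+\varepsilon)/(1-\gamma)$ and $\widehat V-V^{\widehat\pi}\le\varepsilon/(1-\gamma)$. Therefore $0\le V^{\pi^*}-V^{\widehat\pi}\le(b+2\varepsilon)/(1-\gamma)$, which is Equation 4. □

## B. DEPENDENCE BETWEEN PAIRS

This appendix is not used above, and its argument is that of [1] in our notation. Suppose rewards are known and draws are independent only within each pair. Define $b$ as before, and insert the factor $|\Pi_{R,\gamma}|$ into the logarithm that defines $\varepsilon$.

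By Equation 2 and a union bound, with probability at least $1-\delta$ we have $|e_{s,a}(V^\pi_{M,\gamma})|\le\varepsilon$ for all $s$, $a$, and $\pi\in\Pi_{R,\gamma}$. The class contains $\widehat\pi$, witnessed by $\widehat T$, and the intermediate policy $\mu=\pi^*_{M,\gamma}$, witnessed by $T$. With $U=V^\mu_{M,\gamma}$ and $U'=V^{\widehat\pi}_{M,\gamma}$, subtracting Bellman equations gives

$$\begin{aligned}
V^{\pi^*}-U&\le b+\gamma T^{\pi^*}(V^{\pi^*}-U),\\
U-\widehat V&\le\varepsilon+\gamma\widehat T^{\mu}(U-\widehat V),\\
\widehat V-U'&\le\varepsilon+\gamma\widehat T^{\widehat\pi}(\widehat V-U'),\\
U'-V^{\widehat\pi}&\le\gamma T^{\widehat\pi}(U'-V^{\widehat\pi}).
\end{aligned}$$

Taking largest entries and adding bounds the loss by $(b+2\varepsilon)/(1-\gamma)$, which is the bound of [1, Theorem 2]. □

## REFERENCES

[1] Nan Jiang, Alex Kulesza, Satinder Singh, and Richard Lewis. The dependence of effective planning horizon on model accuracy. In *Proceedings of the 14th International Conference on Autonomous Agents and Multiagent Systems*, 2015.

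[2] Alekh Agarwal, Sham Kakade, and Lin F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *Conference on Learning Theory*, 2020. arXiv:1906.03804.

[3] Gen Li, Yuting Wei, Yuejie Chi, Yuantao Gu, and Yuxin Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. In *Advances in Neural Information Processing Systems*, 2020.

[4] Matthew Zurek and Yudong Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

[5] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*, Chapter 6. Wiley, 1994.

[6] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[7] Marek Petrik and Bruno Scherrer. Biasing approximate dynamic programming with a lower discount factor. In *Advances in Neural Information Processing Systems*, pages 1265–1272, 2009.

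[8] Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91(3):325–349, 2013.

[9] Satinder Singh and Richard Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

[10] Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.
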